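# Concise Bid Optimization by Independent Sampling

Claude

*Autonomous unpublished manuscript*

An advertiser with $r$ budget constraints wants to maximize the value of a campaign while using at most $k$ distinct bids. Asadpour, Bateni, Bhawalkar, and Mirrokni gave a randomized $0.35$-approximation for this problem when $r$ is constant and $k$ is arbitrary. In this paper, we give a short proof of their theorem with the better ratio $1-1/e-\epsilon$, for every constant $\epsilon>0$. As in their work, the candidate bids are either listed explicitly or extracted from monotone bid landscapes by queries.

The algorithm draws bids independently from a solution of the natural linear program, after raising the weight of each bid in proportion to the money spent on it. It never exceeds a budget, and it attains the ratio in expectation. The analysis needs one standard tail bound and a count of the positive variables in a basic solution. The same two ingredients recover their approximation scheme for constant $k$ and $r$, and improve the constant $0.539$ for rounding their strengthened linear program to $0.629$.

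*Key words:* Internet Advertising, Budget Constraints, Concise Bidding, Randomized Rounding.

## 1. Introduction

A sponsored search campaign may cover thousands of keywords and face separate spending limits for regions, products, or audiences. Maintaining one bid per keyword is hard, while a single bid for all keywords can waste much of the budget. Asadpour et al. (2019) proposed *concise bidding* as a compromise. The advertiser selects at most $k$ bids and gives each keyword either one of them or no bid at all.

Their main result is a $0.35$-approximation for arbitrary $k$ and a constant number $r$ of budgets (their Theorem 2). It rests on a rounding theorem for a strengthened linear program (their Theorem 4). We prove both guarantees, with better constants, using a different and simpler algorithm. We first explain where the difficulty lies, and then describe our results.

### 1.1. Motivations and Challenges

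The natural linear program (LP) has a variable $y_b$ for selecting bid $b$ and a variable $x_{i,b}\le y_b$ for placing it on keyword $i$. To round it, one selects $b$ with probability about $y_b$ and then places it on a fraction $x_{i,b}/y_b$ of each keyword. A bid with small $y_b$ may then consume an entire budget, so the total cost need not be concentrated.

Asadpour et al. exclude such bids by adding constraints to the LP. These constraints may cut off the optimum. They therefore split the optimum into two parts, treat one by dynamic programming and the other by LP rounding, and keep the better result. The rounding itself has four stages. Its analysis includes a proof of negative correlation for a dependent sampler, two concentration arguments, a numerical integration, and a greedy repair of the budgets.

### 1.2. Our Results and Techniques

Our main observation is that, for large $k$, the added constraints can be enforced almost for free by *raising* $y$. Normalize the budgets to $1$, and let $w_b$ be the amount that the LP spends on bid $b$, summed over all budgets. If we add $w_b/\eta$ to $y_b$, then one selection of $b$ costs at most $\eta$. The total increase in $y$ is at most $r/\eta$, which does not depend on $k$. So either the increase is negligible, or $k$ is a constant and we can try all sets of bids. There is no need to split the optimum.

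Dependent rounding is also unnecessary. A fixed number of independent draws with replacement respects the limit on the number of bids automatically, and the value collected is bounded by a geometric series.

For an explicit list of candidate bids, we obtain the following results.

- For constant $r$ and arbitrary $k$, there is a randomized $(1-1/e-\epsilon)$-approximation for every constant $\epsilon>0$ (Theorem 2).
- For constant $r$ and $k$, there is a polynomial-time approximation scheme, or PTAS (Theorem 1).
- Solutions of the strengthened LP can be rounded with expected ratio $0.629-\delta$, in place of $0.539-\delta$, with the same error term $\delta$ (Theorem 3).

Theorems 1 and 2 extend to monotone landscapes under the query access described in Section 3.2. The only outside results in their proofs, and in that of Theorem 3, are Bernstein's inequality and the polynomial-time computation of an optimal basic solution of an LP.

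## 2. Related Work

Feldman et al. (2007) introduced uniform bidding under one budget. The closest work to ours is that of Asadpour et al. (2019), from whom we take the model, the LP, the discretization of bids, and the idea of bounding the cost of a bid by a small multiple of $y_b$. Numbers of their statements refer to the authors' manuscript. We know of no other proof of their main theorem.

The ratio $1-1/e-\epsilon$ is known for several neighboring problems. Kulik et al. (2009) obtain it for monotone submodular maximization under a constant number of knapsack constraints. They also obtain it for maximum coverage with multiple packing constraints, which corresponds to keywords whose value and cost do not depend on the permitted bid they receive. Chekuri et al. (2009) extend the submodular result to include a matroid constraint. These results do not directly give a polynomial algorithm here, because the natural reduction has an exponential ground set (Asadpour et al. 2019, Appendix D). Cohen and Katzir (2008) let values and costs depend on the assignment, but have a single budget that pays for both selection and assignment.

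Most of our tools are known.

- Guessing the most valuable items and rounding down a basic solution is the method of Frieze and Clarke (1984). See Patt-Shamir and Rawitz (2009) and Grandoni and Zenklusen (2010) for its multiple-choice and matroid versions. Theorem 1 is a direct application of it.
- The sampling process of Section 4.2 is a fractional form of the facility location rounding of Young (2000); see also Kleinberg and Tardos (2002). Its geometric series is the usual one for maximum coverage. Aleman Espinosa et al. (2026) combine a related assignment rule with a tail bound for norm-budgeted packing.
- Sampling in proportion to size goes back to Hansen and Hurwitz (1943). In multiobjective submodular maximization, Udwani (2017) and Spaeh and Miyauchi (2025) spend a small part of a large cardinality bound on the elements that obstruct concentration.

Our contribution is to apply the last idea as a one-line change to the LP solution, which lets these elementary tools prove the whole theorem.

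## 3. Preliminaries

We write $[r]=\{1,\dots,r\}$. Inequalities between vectors hold coordinatewise.

Let $X$ be a sum of independent random variables with values in $[0,\eta]$. Bernstein's inequality (see Boucheron et al. 2013, Chapter 2) states that, for $\gamma>0$,
$$\Pr[X\ge \mathbf E X+\gamma]\le \exp\left(-\frac{\gamma^2}{2\,\mathbf{Var}X+2\eta\gamma/3}\right).$$
Since $\mathbf{Var}X\le\eta\,\mathbf EX$, it follows that
$$\Pr[X\ge \mathbf E X+\gamma]\le e^{-\gamma^2/(3\eta)}\qquad\text{if }\ \mathbf EX\le1\ \text{ and }\ 0<\gamma\le 1. \tag{1}$$

### 3.1. Formal problem definition

We are given a set $\mathcal K$ of $n$ keywords, a finite set $B$ of bids, and limits $L^{(q)}\ge0$ for $q\in[r]$. We are also given a positive integer $k$, which we may assume is at most $|B|$. An *item* is a pair $(i,b)\in\mathcal K\times B$. It has a value $p_{i,b}\ge0$ and costs $c^q_{i,b}\ge0$ for $q\in[r]$. Some items may be *deleted*, which means that their variables below are fixed to zero.

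For a vector $x=(x_{i,b})$, let
$$p(x)=\sum_{i,b}p_{i,b}x_{i,b},\qquad c^q(x)=\sum_{i,b}c^q_{i,b}x_{i,b}.$$
We call $x\ge0$ an *assignment* if $\sum_b x_{i,b}\le1$ for every keyword $i$. It is *affordable* if $c^q(x)\le L^{(q)}$ for every $q$. It *uses* bid $b$ if $x_{i,b}>0$ for some $i$. Keyword $i$ is *fractional* if $0<x_{i,b}<1$ for some $b$.

A *strategy* is an integral affordable assignment that uses at most $k$ bids. We identify it with its set of items. The keywords that share a bid form a cluster.

**PROBLEM 1.** Find a strategy of maximum value. We denote this value by $\mathsf{OPT}$.

### 3.2. Approach

We begin with three standard reductions.

**Observation 1: Uniform Resource Limits.** We may assume that every limit is $1$. If $L^{(q)}>0$, divide the $q$-th costs by $L^{(q)}$. If $L^{(q)}=0$, delete the items with positive $q$-th cost, after which that limit is irrelevant.

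**Observation 2: Few Potential Bids.** Suppose that, in place of a finite set $B$, we are given *landscapes*: $p_{i,b}$ and $c^q_{i,b}$ are nondecreasing functions of a bid $b\ge0$. As in the discretization of Asadpour et al., we assume that we can compute the supremum $U$ of the values of single affordable items, and the least bid at which a given keyword reaches a given attainable value. If bids are multiples of a currency unit up to some cap, binary search provides both.

**LEMMA 1.** *Under these assumptions, for every $0<\zeta<1$ we can find in time polynomial in $n$ and $1/\zeta$ a set $B$ of bids such that some strategy using only these bids has value at least $(1-\zeta)^2\,\mathsf{OPT}$.*

The proof is in Appendix A. From now on $B$ is finite, and monotonicity plays no role.

**Observation 3: It Suffices to Choose the Bids.** For $S\subseteq B$, let $\mathsf{val}(S)$ be the maximum value of an affordable assignment that uses only bids in $S$. This is the optimum of an LP.

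**LEMMA 2.** *For any $S$ and any nonnegative limits, we can find in polynomial time an assignment attaining $\mathsf{val}(S)$ in which at most $r$ keywords are fractional.*

*Proof of Lemma 2.* Add a slack variable to each of the $n$ keyword constraints and each of the $r$ budget constraints. An optimal basic solution has at most $n+r$ positive variables. The variables of a keyword, including its slack, sum to $1$. So every keyword has at least one positive variable, and every fractional keyword has at least two. □

To make the fractional keywords cheap to drop, fix $\epsilon>0$ and let $m=\lceil r/\epsilon\rceil$. If an optimal strategy has at most $m$ items, exhaustive search finds it. Otherwise we *guess* the set $G$ of its $m$ most valuable items. That is, we try every strategy with $m$ items as $G$ and keep the best result. For constant $r$ and $\epsilon$ there are polynomially many guesses.

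The *residual instance* of $G$ is formed as follows. Remove the keywords of $G$, and delete every item that is more valuable than the least valuable item of $G$. Then subtract the costs of $G$ from the limits and apply Observation 1. For the correct guess, the rest of the optimal strategy is a strategy of the residual instance, with value
$$R=\mathsf{OPT}-p(G).$$

To *complete $G$ with $S$*, apply Lemma 2 to the residual instance, drop the fractional keywords, and add $G$. The result is integral and affordable, and it uses only bids of $G$ and of $S$. Every residual item has value at most $p(G)/m$. Hence, with $\mathsf{val}$ computed in the residual instance, the result has value at least
$$p(G)+\mathsf{val}(S)-r\,\frac{p(G)}{m}\ \ge\ (1-\epsilon)\,p(G)+\mathsf{val}(S). \tag{2}$$

**THEOREM 1.** *For constant $r$ and $k$, Problem 1 has a PTAS.*

*Proof of Theorem 1.* Complete $G$ with every set $S$ of at most $k$ bids that contains the bids of $G$. When $G$ is correct and $S$ is the set of bids of the optimal strategy, we have $\mathsf{val}(S)\ge R$. Then (2) is at least $(1-\epsilon)\mathsf{OPT}$. □

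## 4. The Approximation Algorithm

For large $k$, we replace the enumeration of $S$ by sampling.

### 4.1. Linear Programming Relaxation

We use the relaxation of Asadpour et al.:
$$\begin{aligned}\max\quad& p(x)\\ \text{s.t.}\quad& x\text{ is an affordable assignment},\\ & x_{i,b}\le y_b\quad\text{and}\quad 0\le y_b\le1\qquad \forall i\in\mathcal K,\ b\in B,\\ &\textstyle\sum_b y_b\le k.\end{aligned}\tag{3}$$
Every strategy is feasible for (3), with $y$ the indicator vector of its bids.

Let $\ell$ be a positive integer, and let $y\ge0$ satisfy $\sum_b y_b\le\ell$. The procedure $\mathsf{Sample}(y,\ell)$ first raises any one coordinate of $y$ so that $\sum_b y_b=\ell$. It then makes $\ell$ independent draws, each equal to $b$ with probability $y_b/\ell$, and returns the set of bids drawn. We prove the next lemma in Section 4.2. Note that it does not require $y_b\le1$.

**LEMMA 3 (Sampling).** *Let $0<\eta\le\gamma<1/2$, and let $\ell$ be a positive integer. Suppose that an assignment $x$ and a vector $y\ge0$ satisfy, for all $i$, $b$, and $q$,*
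$$x_{i,b}\le y_b,\qquad \sum_i c^q_{i,b}x_{i,b}\le\eta\,y_b,\qquad c^q(x)\le1-2\gamma,\qquad \sum_b y_b\le\ell. \tag{4}$$
*Then $S=\mathsf{Sample}(y,\ell)$ satisfies*
$$\mathbf E[\mathsf{val}(S)]\ge\left(1-\frac1e-\rho\right)p(x),\qquad\text{where }\rho=r\,e^{-\gamma^2/(3\eta)}.$$

A solution of (3) may be far from satisfying the second condition in (4). Step 2(b) of the algorithm enforces it.

> **ALGORITHM 1.** Let $m=\lceil r/\epsilon\rceil$, $\ \eta=\epsilon^3/(3r)$, and $k_0=(m+r/\eta)/(2\epsilon)$.
>
> 1. If $k<k_0$, run the PTAS of Theorem 1 and stop.
> 2. For each strategy $G$ with $m$ items, do the following in its residual instance.
>
>    (a) Find an optimal solution $(x,y)$ of (3). Let $w_b=\sum_q\sum_i c^q_{i,b}x_{i,b}$.
>
>    (b) Let $y'_b=(1-2\epsilon)\,y_b+w_b/\eta$.
>
>    (c) Complete $G$ with $S=\mathsf{Sample}(y',k-m)$.
> 3. Return the best among these completions and all strategies with at most $m$ items.

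**THEOREM 2.** *Let $r$ and $0<\epsilon<1/5$ be constants, and let $k$ be arbitrary. Algorithm 1 runs in polynomial time and always returns a strategy. Its expected value is at least $(1-1/e-3\epsilon)\,\mathsf{OPT}$.*

*Proof of Theorem 2.* Since $k_0$ is a constant, Theorem 1 covers the case $k<k_0$. Suppose that $k\ge k_0$. There are polynomially many sets $G$, and each needs two LPs and at most $k$ draws.

Fix any $G$ and let $x'=(1-2\epsilon)x$. We check that $(x',y')$ satisfies (4) with $\gamma=\epsilon$ and $\ell=k-m$. The first and third conditions hold because $(x,y)$ is feasible for (3). The second holds because
$$\sum_i c^q_{i,b}x'_{i,b}\le w_b\le\eta\,y'_b.$$
For the fourth, we have $\sum_b w_b=\sum_q c^q(x)\le r$ and $2\epsilon k\ge m+r/\eta$. Therefore
$$\sum_b y'_b\le(1-2\epsilon)k+\frac r\eta\le k-m,$$
which also shows that $k-m>0$. Thus Step 2(c) is well defined. As $G$ uses at most $m$ bids and $|S|\le k-m$, every completion is a strategy.

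If an optimal strategy has at most $m$ items, Step 3 finds it. Otherwise consider the correct guess $G$, for which $p(x)\ge R$. Our parameters give $\rho=re^{-r/\epsilon}\le\epsilon$, so Lemma 3 yields
$$\mathbf E[\mathsf{val}(S)]\ge\left(1-\tfrac1e-\epsilon\right)(1-2\epsilon)R\ge\left(1-\tfrac1e-3\epsilon\right)R.$$
The theorem follows from (2) and $p(G)+R=\mathsf{OPT}$. □

Taking $\epsilon=0.09$ already gives a ratio above $0.35$. Since the output never exceeds $\mathsf{OPT}$, each run has value at least $(1-1/e-4\epsilon)\mathsf{OPT}$ with probability at least $\epsilon$. The best of $O(\epsilon^{-1}\log(1/\beta))$ runs therefore reaches this value with probability at least $1-\beta$.

**REMARK 1.** The ratio is measured against $\mathsf{OPT}$, as it is in the proof of Asadpour et al. It cannot be measured against the value of (3). Take one bid and $r$ keywords of value $1$, where keyword $q$ costs $1$ in budget $q$ and a small $\tau>0$ in every other budget. Then $\mathsf{OPT}=1$, while the value of (3) tends to $r$ as $\tau\to0$.

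### 4.2. Rounding the LP

It remains to prove the sampling lemma. We build an assignment on the sampled bids, one draw at a time, and stop when a budget is nearly spent.

*Proof of Lemma 3.* Raising $y$ until $\sum_b y_b=\ell$ preserves (4), so assume this equality. Let $b_1,\dots,b_\ell$ be the draws. The *offer* of round $t$ is the vector $z^t$ defined by
$$z^t_{i,b}=\begin{cases}x_{i,b}/y_b&\text{if }b=b_t,\\0&\text{otherwise.}\end{cases}$$
Let $a^t_i=\sum_b z^t_{i,b}$. The offers are independent. By (4) and $\sum_b x_{i,b}\le1$, they satisfy
$$\mathbf E[z^t]=\frac x\ell,\qquad c^q(z^t)\le\eta,\qquad 0\le a^t_i\le1,\qquad \mathbf E[a^t_i]\le\frac1\ell.$$

**Stage i: accepting the offers.** In each round, the part of a keyword that is still unassigned accepts the offer. Formally, let
$$u^t_{i,b}=z^t_{i,b}\prod_{s<t}(1-a^s_i).$$
Then $0\le u^t\le z^t$. The vector $\sum_t u^t$ is an assignment, because $\sum_{t,b}u^t_{i,b}$ telescopes to $1-\prod_t(1-a^t_i)\le1$. By independence, $\mathbf E[u^t]\ge(1-1/\ell)^{t-1}x/\ell$. Summing over the rounds gives
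$$\sum_{t=1}^{\ell}\mathbf E[p(u^t)]\ge\left(1-\left(1-\frac1\ell\right)^{\ell}\right)p(x)\ge\left(1-\frac1e\right)p(x). \tag{5}$$

**Stage ii: stopping in time.** Call round $t$ *late* if $\sum_{s<t}c^q(z^s)>1-\gamma$ for some $q$. The rounds that are not late form an initial segment $1,\dots,T$ with $T\ge1$. Let $u=\sum_{t\le T}u^t$. For every $q$,
$$c^q(u)\le\sum_{s<T}c^q(z^s)+c^q(z^T)\le1-\gamma+\eta\le1.$$
So $u$ is an affordable assignment that uses only bids in $S$, and $\mathsf{val}(S)\ge p(u)$.

For fixed $t$ and $q$, the sum $\sum_{s<t}c^q(z^s)$ has independent terms in $[0,\eta]$ and mean at most $c^q(x)\le1-2\gamma$. By (1) and a union bound over $q$, round $t$ is late with probability at most $\rho$. This event depends only on earlier draws, so it is independent of $z^t$. Using $u^t\le z^t$, we bound the expected value lost by stopping:
$$\mathbf E\Big[\sum_{t\text{ late}}p(u^t)\Big]\le\sum_{t=1}^{\ell}\Pr[t\text{ is late}]\cdot\mathbf E[p(z^t)]\le\rho\,p(x).$$
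Subtracting this from (5) proves the lemma. □

This completes the proof of Theorem 2.

### 4.3. The Strengthened LP and Its Integrality Gap

Lemmas 2 and 3 also give the rounding guarantee in Theorem 4 of Asadpour et al. Given $\epsilon>0$, their *strengthened LP* is obtained from (3) by deleting every item with some cost above $\epsilon$ and adding the constraints
$$\sum_i c^q_{i,b}x_{i,b}\le\epsilon\,y_b\qquad\forall b\in B,\ q\in[r].$$
They also delete the items of value above $\epsilon\,\mathsf{OPT}$. The next theorem holds with or without this further deletion.

**THEOREM 3.** *There is a randomized polynomial-time algorithm that turns any feasible solution $(x,y)$ of the strengthened LP into a strategy of expected value at least $(0.629-\delta)\,p(x)$, where*
$$\delta=6\sqrt{\epsilon(2+\ln r)}+\epsilon r.$$
*For fixed $r$ and $\epsilon\to0$, its expected value is at least $(1-1/e-o(1))\,p(x)$.*

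*Proof of Theorem 3.* We may assume $\delta<1$, since otherwise the empty strategy suffices. Let $S=\mathsf{Sample}(y,k)$. Apply Lemma 2 with all limits lowered to $1-\epsilon r$. By scaling, the resulting assignment has value at least $(1-\epsilon r)\,\mathsf{val}(S)$, where $\mathsf{val}$ refers to the original limits. Assign each fractional keyword entirely to the most valuable bid in its support. This does not lower the value, and it raises each cost by at most $\epsilon r$. So the result is a strategy.

For any $\gamma\in[\epsilon,1/2)$, Lemma 3 applies to $((1-2\gamma)x,\,y)$ with $\eta=\epsilon$ and $\ell=k$. Hence the expected value is at least
$$(1-\epsilon r)(1-2\gamma)\left(1-\frac1e-re^{-\gamma^2/(3\epsilon)}\right)p(x).$$
Take $\gamma=3\sqrt{\epsilon(2+\ln r)}$, which lies in $[\epsilon,1/2)$ because $\delta<1$. The product of the first two factors is at least $1-\delta$. The third is $1-1/e-e^{-6}r^{-2}>0.629$. This proves the first claim. For the second, take $\gamma=\epsilon^{1/3}$. □

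Asadpour et al. give instances on which no rounding can beat $1-1/e$ asymptotically, and they conjecture that this is the integrality gap of the strengthened LP (their Section 4.4). Theorem 3 confirms this value for fixed $r$ in the limit $\epsilon\to0$.

**REMARK 2.** Their Theorem 4 is stated with a success probability, which we can make arbitrarily close to $1$. Let $(x,y)$ be optimal for the strengthened LP, and assume $\delta<0.539$, the other case being trivial. Each undeleted item is by itself feasible for that LP, so our output never exceeds $n\,p(x)$. Hence one run has value at least $(0.539-\delta)p(x)$ with probability at least $0.09/n$. The best of $O(n\log(1/\beta))$ runs does so with probability at least $1-\beta$.

**REMARK 3.** The second LP in Theorem 3 can be avoided. Start from $(1-\epsilon r)u$, with $u$ as in Section 4.2. While more than $r$ keywords are fractional, choose $r+1$ of them, and choose two positive variables in each, counting the slack. Shifting mass within these pairs gives $r+1$ directions, so some nonzero combination of them preserves all $r$ costs. Move along it, with the sign that does not lower the value, until a variable vanishes. For fixed $r$, each step takes a constant number of arithmetic operations. Apart from the $k$ draws, one run then takes $O(n|B|)$ operations, like the original rounding.

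## 5. Conclusion and Future Directions

For a constant number of budgets, concise bidding can be approximated within $1-1/e-\epsilon$ by sampling bids independently, provided that expensive bids are sampled a little more often. This adjustment uses only a constant number of the $k$ available bids.

For arbitrary tables of values, the ratio cannot be improved beyond $1-1/e$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Indeed, zero costs and values in $\{0,1\}$ give maximum coverage, which is NP-hard to approximate within any larger constant (Feige 1998). These instances need not be monotone in the bid, and we leave open whether monotone landscapes admit a better ratio. It would also be useful to reduce the enumeration in Algorithm 1, whose exponent grows with $r$ and $1/\epsilon$.

## Appendix A: Omitted Proof

*Proof of Lemma 1.* We use the geometric discretization of Asadpour et al. Note that $U\le\mathsf{OPT}$, and that every item in a strategy has value at most $U$. Let $J=\lceil\zeta^{-1}\ln(n/\zeta)\rceil$, and call the numbers $U(1-\zeta)^j$ for $0\le j\le J$ *levels*. The lowest level is at most $\zeta U/n$. For each keyword and each level that it can reach, put in $B$ the least bid at which it reaches that level. Then $|B|\le n(J+1)$.

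Take any strategy, and discard its items whose values are below the lowest level. This loses at most $\zeta U\le\zeta\,\mathsf{OPT}$. For a remaining item $(i,b)$, let $\lambda$ be the highest level with $\lambda\le p_{i,b}$, so that $\lambda\ge(1-\zeta)p_{i,b}$. The least bid at which $i$ reaches $\lambda$ belongs to $B$ and is at most $b$.

Replace $b$ by the largest element of $B$ that is at most $b$. By monotonicity, the item still has value at least $\lambda$, and none of its costs increases. The new bid depends only on $b$, so the number of distinct bids does not increase. Thus a strategy of value $V$ yields a strategy on $B$ of value at least $(1-\zeta)(V-\zeta\,\mathsf{OPT})$. There are finitely many strategies on $B$, so letting $V$ approach $\mathsf{OPT}$ proves the lemma. □
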